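# Nonparametric Estimation of Large Dynamic Covariance Matrices with an Unobserved Index

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric estimators of large dynamic covariance matrices smooth over an index that the researcher must name and observe. This paper shows when the index can be dispensed with. We consider $N$ series over $T$ dates following a pervasive factor model. The loadings and the sparse error covariance matrix are $\beta$-smooth functions, $\beta>1$, of a latent state that fills a $d$-dimensional cube. Given the states, the shocks are serially independent and satisfy sub-Gaussian regularity conditions. Suppose that every change of state moves at least $s$ entries of the error covariance matrix, at unknown positions, by a proportional amount. We estimate the covariance matrices of all dates simultaneously, with entrywise error of order
$$\sqrt{\log(NT)/s}+\{\log(NT)/T\}^{\beta/(2\beta+d)},$$
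provided this is $o(1/\log T)$. Operator-norm rates for the error covariance and precision matrices follow. For $N$ polynomial in $T$, the entrywise rate is minimax optimal, and it equals the optimal rate with an observed index if and only if $s\gtrsim T^{2\beta/(2\beta+d)}(\log T)^{d/(2\beta+d)}$. The entrywise upper bound extends to one-step forecasts for a Markov state with smooth transitions. For Gaussian errors, an average Frobenius bound holds with no condition on $s$.

*Keywords*: Approximate factor model, Conditional sparsity, Large covariance matrix, Latent state, Minimax rate

*JEL classification*: C13, C14, C38, C58

## 1 Introduction

A large covariance matrix can be estimated only if it has some structure. Sparsity allows thresholding (Bickel and Levina, 2008; Rothman, Levina and Zhu, 2009), but economic series are too strongly correlated for their covariance matrix to be sparse. Fan, Liao and Mincheva (2013) therefore remove a few principal components and threshold the remainder, a procedure known as POET.

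Covariances also change with economic conditions. Chen and Leng (2016) let a sparse covariance matrix depend smoothly on an index. Guo, Box and Zhang (2017) and Chen, Li and Linton (2019) combine several conditioning variables semiparametrically, and Pelger and Xiong (2022) let factor loadings depend on a state process. Wang, Peng, Li and Leng (2021) bring factors, sparsity and state dependence together in the model
$$X_t=\mathbf B(z_t)F_t+u_t,\qquad \boldsymbol\Sigma_X(z)=\mathbf B(z)\mathbf B(z)'+\boldsymbol\Sigma_u(z),\qquad t=1,\dots,T, \tag{1.1}$$
where $X_t\in\mathbb R^N$ and $\boldsymbol\Sigma_u(z)$ is sparse. They prove uniform consistency of a kernel-weighted POET estimator for a scalar index. When the density of the index is bounded below, their entrywise bound at its best bandwidth is of order
$$\{\log T/N+\log(NT)/T\}^{1/3}. \tag{1.2}$$

These methods need observations on the variables that drive the covariance matrix. In applications the choice of those variables is a guess: Wang et al. (2021), for example, use the VIX. A wrong guess estimates an average over the true states, while adding candidates brings the curse of dimensionality. We ask whether $\boldsymbol\Sigma_X(z_t)$ can be estimated from $X_1,\dots,X_T$ alone, and at what cost. The state need not be persistent, so neighbouring dates may carry no information about each other.

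The answer depends on the number $s$ of entries of $\boldsymbol\Sigma_u$ that respond appreciably to any given change of state. Their positions are unknown, may depend on the change, and may involve a vanishing fraction of the series. For smoothness $\beta$ and a $d$-dimensional state, put
$$\ell=\log(NT),\qquad \omega_0=(\ell/T)^{\beta/(2\beta+d)},\qquad \omega=\sqrt{\ell/s}+\omega_0 . \tag{1.3}$$
We assume pervasive factors, a state that fills a cube, and sub-Gaussian shocks that are serially independent given the states. Section 3.1 gives the exact conditions. There are four results.

1. If $\omega\log T\to0$, all $T$ covariance matrices can be estimated with entrywise error $O(\omega)$. The error covariance and precision matrices are estimated at the corresponding operator-norm rates (Theorem 1).
2. For $\beta>1$ and $N$ polynomial in $T$, the entrywise rate is minimax optimal, while $\omega_0$ is optimal with an observed index (Theorem 2). The exact price of not observing the index is thus $\sqrt{\log T/s}$. It is negligible if a fixed fraction of the series respond and $N\gtrsim T$.
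3. If the state is Markov with smooth transitions, the covariance matrix of $X_{T+1}$ given the past can be forecast with entrywise error $O_P(\omega)$ (Theorem 3).
4. With Gaussian errors and no condition on $s$ or the state path, the error covariance matrices can still be estimated in average Frobenius loss (Theorem 4).

The idea that a large cross-section reveals a latent variable is well established. Connor, Korajczyk and Linton (2006), Barigozzi and Hallin (2016) and Herskovic et al. (2016) extract common volatility factors from residuals. Gagliardini and Gouriéroux (2014) study efficiency in parametric panels with a latent common factor. Zhang, Levina and Zhu (2017) and Bonhomme, Lamadon and Manresa (2022) match or group units on averages that are informative about their latent types.

The closest result known to us is that of Feng (2023), who attains the observed-regressor rate in a nonlinear factor model by matching and local principal components. His target is the conditional mean, and his errors are independent across series. In (1.1) that approach would treat $(z_t,F_t)$ as the latent variable and recover $\mathbf B(z_t)F_t$. We know of no earlier minimax theory for state-dependent covariance or precision matrices with an unobserved state.

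Three difficulties are specific to our problem. The informative entries must be found before the states are known. They belong to $u_t$, which is hidden by a common component whose loadings depend on the same unknown state. Finally, any proxy for $z_t$ is computed from the very observation that is to be smoothed. A proxy error of size $\omega$ could then cause a bias of size $\omega/h$ at bandwidth $h$, and splitting the cross-section does not help because all series share $F_t$. We construct a proxy that, up to a second-order error, does not depend on $F_t$ and depends very little on any single series.

Section 2 describes the estimator and Section 3 states the results. Section 4 discusses implementation and Section 5 concludes. All proofs are in Appendix A. For a vector, $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_1$ are the maximum, Euclidean and $\ell_1$ norms. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the operator, Frobenius and entrywise maximum norms. The coordinate vectors are denoted by $e_i$.

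## 2 Model and estimation methodology

### 2.1 Model setting

Only $X_1,\dots,X_T$ in (1.1) are observed. The states lie in $\mathcal Z=[0,1]^d$, and $F_t\in\mathbb R^K$ has identity covariance matrix. Write $\chi_t=\mathbf B(z_t)F_t$ and $\boldsymbol\Sigma_u(z)=[\sigma_{u,ij}(z)]$. The state is identified at best up to a change of coordinates. Our targets $\boldsymbol\Sigma_X(z_t)$, $\boldsymbol\Sigma_u(z_t)$ and $\boldsymbol\Sigma_X^{-1}(z_t)$ are invariant to such changes, so any smooth coordinates will serve.

We obtain coordinates from quadratic forms. A *probe* of size $s_0$ is a matrix
$$\mathbf A=\tfrac12\sum_{l=1}^{s_0}\pm\,(e_{i_l}e_{j_l}'+e_{j_l}e_{i_l}'),$$
in which the sets $\{i_l,j_l\}$ are disjoint and $i_l=j_l$ is allowed. Thus $\|\mathbf A\|\le1$, and $\mathbf A$ involves at most $2s_0$ series. Let $x^{A}$ be the vector $x$ with the coordinates of all other series set to zero, and define
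$$Q_A(x)=x'\mathbf Ax/s_0,\qquad \phi_A(z)=\mathrm{trace}\{\mathbf A\boldsymbol\Sigma_u(z)\}/s_0 .$$
Then $Q_A(u_t)$ is close to $\phi_A(z_t)$. We look for a family $\mathcal A$ of probes such that $\phi=(\phi_A)_{\mathbf A\in\mathcal A}$ is an embedding of $\mathcal Z$.

### 2.2 Covariance matrix estimation without the index

Put
$$h=\omega^{1/\beta},\qquad k=Th^d,\qquad p=\lceil\beta\rceil-1,\qquad J=K\binom{p+d}{d}.$$
The tuning constants are $\delta$, which is small, and $M_0,\dots,M_6$, which are large. With $\kappa$ as in Section 3.1, let $s_0=\lceil s\delta^2/(8\kappa^2)\rceil$. For symmetric $\mathbf S$, let $\mathcal L(\mathbf S)$ be the part of its spectral decomposition belonging to the $K$ largest eigenvalues, and let $\mathcal R(\mathbf S)=\mathbf S-\mathcal L(\mathbf S)$.

Divide the dates into consecutive thirds $\mathcal T_1,\mathcal T_2,\mathcal T_3$. The following steps give estimates for $t\in\mathcal T_3$. Rotating the roles of the thirds gives the others. If $\mathcal A$ or $\mathcal T_2^*$ below is empty, the output is the identity matrix.

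**Step 1 (probes).** Draw $n_0=\lceil M_0\ell\rceil$ dates from $\mathcal T_1$ at random, without replacement. For each nonempty subset $I$ of them, let $\mathbf S_I$ be the average of $X_tX_t'$ over $I$. For each two subsets $I,I'$, call $(i,j)$ eligible if that entry of $\mathcal R(\mathbf S_I)-\mathcal R(\mathbf S_{I'})$ is at least $\delta$ in absolute value. Select disjoint eligible pairs greedily. If $s_0$ are found, form the probe with the signs of these entries. Let $\mathcal A$ consist of all probes so obtained.

**Step 2 (preliminary proxies).** Let $\mathcal T_2^*=\{t\in\mathcal T_2:\|X_t\|\le M_1\sqrt N\}$. For $t\in\mathcal T_2^*$ and $\mathbf A\in\mathcal A$, let $\tilde u_{t,A}$ be the shortest vector of the form
$$X_t^A-\sum_{\tau\in\mathcal T_2^*\setminus\{t\}}a_\tau X_\tau^A,\qquad \|a\|_1\le M_2 .$$
Set $\tilde\phi_t=(Q_A(\tilde u_{t,A}))_{\mathbf A\in\mathcal A}$.

**Step 3 (refined proxies).** For $t_0\in\mathcal T_2^*$ and $\mathbf A\in\mathcal A$, form the matrix with columns $X_\tau^A$, where $\tau\in\mathcal T_2^*$ and $|\tilde\phi_\tau-\tilde\phi_{t_0}|\le M_3h$. Let $\mathbf P_{A,t_0}$ project onto its $J$ leading left singular vectors, or onto its range if the rank is smaller. For $t\in\mathcal T_3$, let $\hat u_{t,A}$ be the shortest of the vectors $(\mathbf I-\mathbf P_{A,t_0})X_t^A$, $t_0\in\mathcal T_2^*$. Set $\hat\phi_t=(Q_A(\hat u_{t,A}))_{\mathbf A\in\mathcal A}$.

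**Step 4 (weights).** Let $\mathcal M$ be the set of monomials of degree at most $p$ on $\mathbb R^{\mathcal A}$, including the constant. For $t_0\in\mathcal T_2^*$ and $\mu\in\mathcal M$, define
$$g_{t_0,\mu}(x)=(1-|y|)_+\,\mu(y),\qquad y=(x-\tilde\phi_{t_0})/(M_4h).$$
Given $t\in\mathcal T_3$, take the $t_0$ that minimises $|\tilde\phi_{t_0}-\hat\phi_t|$. Among weights
$$w_{t\tau}=\frac1k\sum_{\mu\in\mathcal M}\theta_\mu\, g_{t_0,\mu}(\hat\phi_\tau),\qquad \tau\in\mathcal T_3,\quad\|\theta\|_1\le M_5, \tag{2.1}$$
choose those that minimise the imbalance
$$\max_{\mu\in\mathcal M}\Big|\sum_\tau w_{t\tau}\,\mu(\hat\phi_\tau-\hat\phi_t)-\mu(0)\Big| . \tag{2.2}$$
Set $\bar{\boldsymbol\Sigma}_t=\sum_\tau w_{t\tau}X_\tau X_\tau'$.

**Step 5 (POET).** Obtain $\hat{\boldsymbol\Sigma}_{u,t}$ by soft thresholding the off-diagonal entries of $\mathcal R(\bar{\boldsymbol\Sigma}_t)$ at level $\rho=M_6\omega$. Set $\hat{\boldsymbol\Sigma}_{X,t}=\mathcal L(\bar{\boldsymbol\Sigma}_t)+\hat{\boldsymbol\Sigma}_{u,t}$.

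Most subsets in Step 1 mix unrelated states, and we never find out which. This does no harm, because every probe yields a smooth coordinate and only some probes need to be informative.

The enumeration in Step 1 is the exhaustive sampling device of Arora, Karger and Karpinski (1999). Step 2 borrows the self-representation idea of Elhamifar and Vidal (2013), and Step 3 uses local principal components as in Feng (2023). Step 4 uses balancing weights (Zubizarreta, 2015) to carry out local polynomial regression on an unknown manifold (Bickel and Li, 2007) with generated covariates (Mammen, Rothe and Schienle, 2012).

## 3 Large-sample theory

### 3.1 Technical assumptions

Fix $d$, $K$, $\kappa\ge1$, $q\in[0,1)$, and $\gamma\ge\beta\ge1$ with $\gamma>1$. The quantities $N$, $s$ and $m_N\geq 1$ may depend on $T$. Let $\mathcal H(\alpha,\kappa)$ be the class of functions on $\mathcal Z$ whose derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $\kappa$, those of the highest order being Hölder continuous with exponent $\alpha+1-\lceil\alpha\rceil$ and constant $\kappa$. Except in Theorem 3, we condition on the state path and treat it as fixed.

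**Assumption 1.** *(a) The entries of $\mathbf B(\cdot)$ belong to $\mathcal H(\beta,\kappa)$, and $\lambda_{\min}(\mathbf B(z)'\mathbf B(z))\ge N/\kappa$ for all $z$.*

*(b) The entries of $\boldsymbol\Sigma_u(\cdot)$ belong to $\mathcal H(\gamma,\kappa)$. For all $z$, the eigenvalues of $\boldsymbol\Sigma_u(z)$ lie in $[1/\kappa,\kappa]$, and $\max_i\sum_j|\sigma_{u,ij}(z)|^q\le m_N$, where $0^0=0$.*

**Assumption 2.** *The vectors $F_1,\dots,F_T,u_1,\dots,u_T$ are independent. Each $F_t$ has mean zero, identity covariance matrix and sub-Gaussian norm at most $\kappa$. Further, $u_t=\boldsymbol\Gamma_t\varepsilon_t$, where $\boldsymbol\Gamma_t\boldsymbol\Gamma_t'=\boldsymbol\Sigma_u(z_t)$ and $\varepsilon_t$ has independent entries with mean zero, unit variance and sub-Gaussian norm at most $\kappa$. Either $\varepsilon_t$ is Gaussian, or the rows of $\boldsymbol\Gamma_t$ have $\ell_1$ norm at most $\kappa$.*

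**Assumption 3.** *For $a=1,2,3$, all $z\in\mathcal Z$ and all $r\in[T^{-1/(d+1)},1]$,*
$$Tr^d/\kappa\le\#\{t\in\mathcal T_a:|z_t-z|\le r\}\le\kappa Tr^d .$$

**Assumption 4.** *There is an integer $1\le s\le N$ such that, for any $z\ne z'$, at least $s$ pairs $i\le j$ satisfy $|\sigma_{u,ij}(z)-\sigma_{u,ij}(z')|\ge|z-z'|/\kappa$.*

**Remark 1.** (a) The smoothness conditions of Wang et al. (2021) correspond to $\beta=d=1$ and $\gamma=2$. They allow mixing shocks and an index with unbounded support, which Assumptions 2 and 3 exclude. Serial dependence through the state is allowed here, as in stochastic volatility models.

(b) Suppose the state is stationary and geometrically $\alpha$-mixing, with a density bounded above and below on $\mathcal Z$. For large $\kappa$, Assumption 3 then holds with probability approaching one, by Theorem 1.3 of Bosq (1998) applied to a grid of cubes.

(c) Assumption 4 takes the place of observing $z_t$. The informative entries may be variances or covariances, and the covariances may average to zero over time.

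(d) The same condition on $\boldsymbol\Sigma_X$ would not suffice. Take $K=d=1$, $\boldsymbol\Sigma_u=\mathbf I$ and all loadings equal to $1+z$. Every entry of $\boldsymbol\Sigma_X$ then moves with $z$. Yet the Kullback–Leibler divergence between the laws of $X_t$ at two states is bounded in $N$, so $\boldsymbol\Sigma_X(z_t)$ cannot be estimated consistently.

### 3.2 Uniform consistency and optimality

Below, $c$ and $C$ are positive constants that depend only on the fixed parameters.

**Theorem 1.** *Suppose that Assumptions 1–4 hold and $\omega\log T\to0$. The tuning constants can be chosen, as functions of $(\kappa,\beta,\gamma,d,K)$, so that for all large $T$, with probability at least $1-C/T$,*
$$\max_{t\le T}\|\hat{\boldsymbol\Sigma}_{X,t}-\boldsymbol\Sigma_X(z_t)\|_{\max}\le C\omega, \tag{3.1}$$
$$\max_{t\le T}\|\hat{\boldsymbol\Sigma}_{u,t}-\boldsymbol\Sigma_u(z_t)\|\le Cm_N\omega^{1-q}. \tag{3.2}$$
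*If also $m_N\omega^{1-q}\to0$, then on the same event every $\hat{\boldsymbol\Sigma}_{X,t}$ is positive definite and*
$$\max_{t\le T}\|\hat{\boldsymbol\Sigma}_{X,t}^{-1}-\boldsymbol\Sigma_X^{-1}(z_t)\|\le Cm_N\omega^{1-q}. \tag{3.3}$$

**Remark 2.** These are counterparts of (3.9), (3.7) and (3.14) in Wang et al. (2021). For $\beta=d=1$ and $s\asymp N$, we have $\omega\asymp\sqrt{\ell/N}+(\ell/T)^{1/3}$. This is never of larger order than (1.2), and is of smaller order when $N=o(T)$, although our estimator does not use the index.

**Theorem 2.** *Let $\gamma=\beta>1$, $m_N\ge2d+3$, and let $\kappa$ exceed a constant depending on $(\beta,d,K)$. Suppose that $N\to\infty$ and $\ell/T\to0$. Take any of the losses on the left of (3.1)–(3.3), and any estimator of the corresponding matrices. For all large $T$, there is a Gaussian model satisfying Assumptions 1–4 under which, with probability at least $1/2$, the loss is at least*
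$$c\min\big\{1,\ \sqrt{\log T/s}+\omega_0\big\}.$$
*The lower bound $c\,\omega_0$ holds even for estimators that observe $z_1,\dots,z_T$.*

**Remark 3.** (a) In the setting of Theorem 2, let $N$ be at most polynomial in $T$ and let $s/\log^3T\to\infty$. The two theorems show that $\omega$ is the minimax rate in (3.1). It is also the minimax rate in (3.2) and (3.3) when $q=0$ and $m_N$ is bounded.

(b) With an observed index, ordinary local polynomial smoothing attains $\omega_0$ in (3.1). Lemma 1 below then gives $\omega_0+N^{-1/2}$ in the other two losses, for $q=0$ and bounded $m_N$. Since $s\le N$, in the cases listed in (a) observing the index leaves the minimax rate unchanged if and only if
$$s\gtrsim T^{2\beta/(2\beta+d)}(\log T)^{d/(2\beta+d)}. \tag{3.4}$$
This threshold is $o(T)$ and does not involve $N$.

(c) If $s=O(\log T)$, Theorem 2 rules out uniform consistency.

### 3.3 Forecasting and estimation without separation

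The weights also give forecasts. Run Steps 1–4 for $t=T$, with $\tau$ restricted to $\mathcal T_3\setminus\{T\}$ in Step 4, and define
$$\hat{\boldsymbol\Sigma}_+=\sum_\tau w_{T\tau}X_{\tau+1}X_{\tau+1}' .$$

**Theorem 3.** *Let $\{z_t\}$ be a time-homogeneous Markov chain, independent of $\{(F_t,\varepsilon_t)\}$, and let $\boldsymbol\Gamma_t$ be a function of $z_t$. Suppose that Assumptions 1, 2 and 4 hold, that Assumption 3 holds with probability approaching one, and that $\omega\log T\to0$. If the entries of $\boldsymbol\Sigma_+(z)=\mathsf E[\boldsymbol\Sigma_X(z_{t+1})\mid z_t=z]$ belong to $\mathcal H(\beta,\kappa)$, then*
$$\|\hat{\boldsymbol\Sigma}_+-\boldsymbol\Sigma_+(z_T)\|_{\max}=O_P(\omega).$$

The matrix $\boldsymbol\Sigma_+(z_T)$ is the forecast of an oracle who knows the model and has seen every past state. Theorem 3 therefore gives the oracle's variance forecast, up to $O_P(\omega)$, simultaneously for all portfolios of bounded gross exposure.

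Without Assumption 4, uniform consistency is impossible. Movements of $\boldsymbol\Sigma_u$ that cannot be detected are, however, small on average.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold with Gaussian $u_t$, and that $\ell/T\to0$. There are estimators $\check{\boldsymbol\Sigma}_{u,t}$, based on $X_1,\dots,X_T$ only, such that for every state path*
$$\mathsf E\Big[\frac1{NT}\sum_{t=1}^T\|\check{\boldsymbol\Sigma}_{u,t}-\boldsymbol\Sigma_u(z_t)\|_F^2\Big]\le C\Big(m_N\omega_0^{2-q}+\frac{\log T}{N}\Big).$$

The first term is the bound that thresholding gives when both $z_t$ and $u_t$ are observed. The second resembles the clustering term in graphon estimation (Gao, Lu and Zhou, 2015). This estimator searches an exponentially large set.

## 4 Practical issues in estimation

### 4.1 Choice of $s$

Assumption 4 for one value of $s$ implies it for all smaller values, so a lower bound suffices. In particular, the single choice $s=\lceil\ell/\omega_0^2\rceil$ attains the rate $\omega_0$ whenever the true value is at least that large and $\omega_0\log T\to0$. The parameters $\kappa,\beta,\gamma,d$ and $K$ are treated as known.

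### 4.2 Choice of the probes

Step 1 produces at most $4^{n_0}\le(NT)^C$ probes. The estimator of Theorem 1 thus needs polynomially many spectral decompositions and linear or convex quadratic programmes, each of polynomial size. The exponent is large, because nothing is assumed about where the informative entries are.

With more information, Step 1 can be skipped. The proofs of Theorems 1 and 3 apply to any fixed family of at most $(NT)^C$ probes of size $s_0\asymp s$ that satisfies (A.6) below. For example, suppose that $d=1$ and the average error variance has a derivative bounded away from zero. The single probe $\mathbf A=\mathbf I$ then suffices, with $s=N$. The error covariance design in the simulations of Wang et al. (2021), where $\sigma_{u,ii}(z)=e^{z/2}$, has this property.

## 5 Conclusions

Under Assumptions 1–4, a large state-dependent covariance matrix can be estimated date by date without observing the state. In the cases of Remark 3, condition (3.4) says exactly when this costs nothing in rate.

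Several questions remain. We have not studied finite-sample performance or data-driven tuning, and we do not claim that (3.2) and (3.3) are optimal when $q>0$ or $m_N$ grows. It would also be useful to allow feedback from the shocks to the state, and to exploit rotation of the loading space when $\boldsymbol\Sigma_u$ is constant.

## Appendix A: Proofs of the mathematical results

### Appendix A.1: Preliminaries

In Appendices A.1 and A.2, the conditions of Theorem 1 are in force and $T$ is large. "With high probability" means with probability at least $1-C/T$. The tuning constants are fixed in the order $\delta,M_0,\dots,M_6$, and $c,C$ may depend on those already fixed. By definition,
$$h^\beta=\omega\le h,\qquad \sqrt{\ell/s}\le\omega,\qquad\sqrt{\ell/k}\le\omega,\qquad s_0\asymp s. \tag{A.1}$$

Fix any $D>0$. For a fixed vector $v$, a fixed probe $\mathbf A$, and a fixed $n_1\times n_2$ submatrix $\mathbf U$ of $(u_1,\dots,u_T)$, each of the following fails with probability at most $(NT)^{-D}$, where $C$ depends on $D$:
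$$|v'u_t|\le C\sqrt\ell\,\|v\|, \tag{A.2}$$
$$|Q_A(u_t)-\phi_A(z_t)|\le C\sqrt{\ell/s}, \tag{A.3}$$
$$\|\mathbf U\|\le C(\sqrt{n_1}+\sqrt{n_2}+\sqrt\ell). \tag{A.4}$$
These follow from the sub-Gaussian tail bound, the Hanson–Wright inequality and the usual net argument (Vershynin, 2018, Chapters 2, 6 and 4). They also hold conditionally on variables independent of the errors concerned. All our union bounds involve at most $(NT)^C$ events.

Let $\pi(x)$ be the vector of monomials of degree at most $p$ in $x\in\mathbb R^d$, starting with the constant. For every $z\in\mathcal Z$ and $a=1,2,3$,
$$\frac1k\sum_{\tau\in\mathcal T_a:\,|z_\tau-z|\le h}\pi\Big(\frac{z_\tau-z}h\Big)\pi\Big(\frac{z_\tau-z}h\Big)'\succeq c\,\mathbf I. \tag{A.5}$$
Indeed, the rescaled window contains a unit cube with a vertex at the origin. A polynomial with unit coefficient vector exceeds $c$ in absolute value on some subcube of fixed side. By Assumption 3, that subcube contains at least $ck$ of the rescaled states.

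### Appendix A.2: Some technical lemmas

The first lemma is deterministic. Results of this kind go back to Fan, Liao and Mincheva (2013) and Fan, Wang and Zhong (2018).

**Lemma 1.** *Let $\mathbf S$ be symmetric with $\|\mathbf S-\boldsymbol\Sigma_X(z)\|_{\max}+N^{-1/2}\le\eta$, where $\eta$ is sufficiently small. Then $\|\mathcal R(\mathbf S)-\boldsymbol\Sigma_u(z)\|_{\max}\le C_0\eta$ for a constant $C_0\geq 1$. If Step 5 is applied to $\mathbf S$ with $2C_0\eta\le\rho\le1$, the errors at $z$ in the norms of (3.1) and (3.2) are at most $C\rho$ and $Cm_N\rho^{1-q}$. If $m_N\rho^{1-q}$ is sufficiently small, the covariance estimate is positive definite and the error of its inverse is at most $Cm_N\rho^{1-q}$.*

*Proof.* Suppress $z$, and write $\mathbf L_0=\mathbf B\mathbf B'$, $\mathbf L=\mathcal L(\mathbf S)$ and $\mathbf E=\mathbf S-\mathbf L_0$. Then
$$\|\mathbf E\|\le CN\eta,\qquad\|\mathbf Ee_i\|\le C\sqrt N\eta,\qquad\|\mathbf L_0e_i\|\le C\sqrt N .$$
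By Weyl's inequality, $\mathbf L$ has $K$ eigenvalues above $cN$, and $\|\mathbf L-\mathbf L_0\|\le2\|\mathbf E\|$. Wedin's (1973) bound for pseudo-inverses gives
$$\|\mathbf L^+-\mathbf L_0^+\|\le3\max(\|\mathbf L^+\|,\|\mathbf L_0^+\|)^2\,\|\mathbf L-\mathbf L_0\|\le C\eta/N .$$
Since $\mathbf L=\mathbf S\mathbf L^+\mathbf S$ and $\mathbf L_0=\mathbf L_0\mathbf L_0^+\mathbf L_0$, we get $\|\mathbf L-\mathbf L_0\|_{\max}\le C\eta$. This proves the first claim.

After thresholding, an off-diagonal entry with $|\sigma_{u,ij}|\le\rho/2$ is estimated by zero, and every entry has error at most $3\rho/2$. Each off-diagonal error is therefore at most $3|\sigma_{u,ij}|^q\rho^{1-q}$. The entrywise bound follows, and summing along rows gives the operator-norm bound.

If $m_N\rho^{1-q}$ is small, then $\hat{\boldsymbol\Sigma}_u\succeq\mathbf I/(2\kappa)$. Hence $(\mathbf L+\hat{\boldsymbol\Sigma}_u)^{-1}$ is within $Cm_N\rho^{1-q}$ of $\boldsymbol\Omega=(\mathbf L+\boldsymbol\Sigma_u)^{-1}$. Let $\boldsymbol\Omega_0=\boldsymbol\Sigma_X^{-1}$, and let $\boldsymbol\Pi,\boldsymbol\Pi_0$ project onto the ranges of $\mathbf L,\mathbf L_0$. From $\boldsymbol\Omega\boldsymbol\Pi=(\mathbf I-\boldsymbol\Omega\boldsymbol\Sigma_u)\mathbf L^+$ we get $\|\boldsymbol\Omega\boldsymbol\Pi\|\le C/N$, and likewise $\|\boldsymbol\Pi_0\boldsymbol\Omega_0\|\le C/N$. Finally,
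$$\boldsymbol\Omega-\boldsymbol\Omega_0=\boldsymbol\Omega\big[(\mathbf L_0-\mathbf L)\boldsymbol\Pi_0+\boldsymbol\Pi(\mathbf L_0-\mathbf L)(\mathbf I-\boldsymbol\Pi_0)\big]\boldsymbol\Omega_0 ,$$
which has norm at most $C\eta$. ∎

**Lemma 2.** *With high probability, $\mathcal A$ is nonempty and*
$$c|z-z'|\le|\phi(z)-\phi(z')|\le C|z-z'|\quad\text{for all }z,z'\in\mathcal Z. \tag{A.6}$$

*Proof.* Each $\phi_A$ is an average of signed entries of $\boldsymbol\Sigma_u$. It therefore lies in $\mathcal H(\gamma,\kappa)$, which gives the upper bound.

Cover $\mathcal Z$ by finitely many balls of a small fixed radius $r$, centred in $\mathcal Z$. By Assumption 3 and Hoeffding's inequality for sampling without replacement, each ball contains the states of at least $n_0r^d/(2\kappa)$ drawn dates, with high probability if $M_0$ is large. Let $I(z)$ be the set of these dates for a ball containing $z$. Bernstein's inequality, applied to these finitely many sets, gives with high probability
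$$\sup_z\|\mathbf S_{I(z)}-\boldsymbol\Sigma_X(z)\|_{\max}\le Cr+C(M_0r^d)^{-1/2},$$
where $C$ does not depend on $r$ or $M_0$. Given $\delta$, take $r$ small and then $M_0$ large. Lemma 1 yields $\|\mathcal R(\mathbf S_{I(z)})-\boldsymbol\Sigma_u(z)\|_{\max}\le\delta/4$ for all $z$.

Put $\epsilon=2\kappa\delta$, and consider the subsets $I(x),I(x')$ for states with $|x-x'|\ge\epsilon$. The $s$ pairs of Assumption 4 are eligible. Every eligible pair has $|\sigma_{u,ij}(x)-\sigma_{u,ij}(x')|\ge\delta/2$, and the sign of this difference is correctly estimated. Since $\|\boldsymbol\Sigma_u(x)-\boldsymbol\Sigma_u(x')\|\le\kappa$, a series belongs to at most $4\kappa^2/\delta^2$ eligible pairs. The greedy rule therefore finds $s_0$ disjoint pairs, and the resulting probe satisfies
$$\phi_A(x)-\phi_A(x')\ge\delta/2. \tag{A.7}$$
This proves the lower bound when $|z-z'|\ge\epsilon$.

If $0<|z-z'|<\epsilon$, let $v=(z-z')/|z-z'|$. Choose $x'\in[\epsilon,1-\epsilon]^d$ within $\epsilon$ of $z$, and put $x=x'+\epsilon v$. By (A.7), the derivative of $\phi_A$ in direction $v$ is at least $1/(4\kappa)$ at some point between $x'$ and $x$. That point is within $3\epsilon$ of every point of the segment from $z'$ to $z$. The derivative on this segment is thus at least $1/(4\kappa)-C\epsilon^{\min(\gamma-1,1)}$, with $C$ independent of $\delta$. For small $\delta$ this exceeds $1/(8\kappa)$. ∎

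**Lemma 3.** *There is an event $\mathcal E$ of high probability, determined by the random draw and the shocks in $\mathcal T_1\cup\mathcal T_2$, on which (A.6) and the following hold.*

*(a) For all $t\in\mathcal T_2^*$, $|\tilde\phi_t-\phi(z_t)|\le C\omega$.*

*(b) For each $t\in\mathcal T_3$ there is $t_0\in\mathcal T_2^*$ with $|z_{t_0}-z_t|\le h$ such that, for all $\mathbf A\in\mathcal A$ and $f\in\mathbb R^K$,*
$$\|(\mathbf I-\mathbf P_{A,t_0})(\mathbf B(z_t)f)^A\|\le C\|f\|\sqrt s\,\omega .$$

*Proof.* Condition on Step 1. All bounds below hold simultaneously with high probability.

Choose a constant $R$ such that $\mathsf E[F_\tau F_\tau'I(\|F_\tau\|\le R)]\succeq\mathbf I/2$. By (A.4), $\|u_\tau\|\le C\sqrt N$ and $\|u_\tau^A\|\le C\sqrt s$ on $\mathcal T_2$. For large $M_1$, the set $\mathcal T_2^*$ therefore contains every $\tau\in\mathcal T_2$ with $\|F_\tau\|\le R$. Conversely, Assumption 1(a) gives $\|F_\tau\|\le C$, and hence $\|X_\tau^A\|\le C\sqrt s$, on $\mathcal T_2^*$.

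We first represent a common component by observations at other dates. For $t\in\mathcal T_2\cup\mathcal T_3$, let
$$\mathcal N_t=\{\tau\in\mathcal T_2\setminus\{t\}:|z_\tau-z_t|\le h,\ \|F_\tau\|\le R\}.$$
Put $b_\tau=\pi((z_\tau-z_t)/h)\otimes F_\tau$ and $\mathbf G=k^{-1}\sum_{\mathcal N_t}b_\tau b_\tau'$. By (A.5) and Hoeffding's inequality, $\mathbf G\succeq c\mathbf I$. For $f\in\mathbb R^K$, define $a^*_\tau=k^{-1}b_\tau'\mathbf G^{-1}(e_1\otimes f)$ on $\mathcal N_t$. Then
$$\sum_\tau a_\tau^*b_\tau=e_1\otimes f,\qquad\|a^*\|_1\le C\|f\|,\qquad\|a^*\|\le C\|f\|/\sqrt k .$$
A Taylor expansion about $z_t$ gives $|\sum a_\tau^*\chi_\tau-\mathbf B(z_t)f|\le C\|f\|h^\beta$. By (A.1) and (A.4), the matrix of the $u_\tau^A$ with $|z_\tau-z_t|\le h$ has norm at most $C\sqrt{sk}\,\omega$. Hence
$$\Big\|\sum_\tau a_\tau^*X_\tau^A-(\mathbf B(z_t)f)^A\Big\|\le C\|f\|\sqrt s\,\omega . \tag{A.8}$$

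(a) Let $t\in\mathcal T_2^*$ and $f=F_t$. For large $M_2$, the vector $a^*$ is feasible in Step 2. Write the residuals of the minimiser and of $a^*$ as $u_t^A+\zeta$ and $u_t^A+\zeta^*$.

The error $u_t$ is independent of $\chi_t$ and of $X_\tau$ for $\tau\ne t$. Apply (A.2) to all such pairs of dates in $\mathcal T_2$. For distinct $t,\tau\in\mathcal T_2^*$ we obtain
$$|u_t'X_\tau^A|+|u_t'\mathbf AX_\tau|+|u_t'\mathbf A\chi_t|\le C\sqrt{s\ell}\le Cs\omega .$$
The $\ell_1$ constraint then gives $|u_t'(\zeta-\zeta^*)|+|u_t'\mathbf A\zeta|\le Cs\omega$. By minimality and (A.8),
$$\|\zeta\|^2\le\|\zeta^*\|^2+2|u_t'(\zeta-\zeta^*)|\le Cs\omega .$$
Thus $|Q_A(u_t^A+\zeta)-Q_A(u_t)|\le C\omega$, and (A.3) proves (a).

(b) Take any $t_0\in\mathcal N_t$, and let $\mathbf X$ be the matrix formed in Step 3. By (a) and (A.6), for large $M_3$ its dates include $\mathcal N_t$, and their states lie within $Ch$ of $z_{t_0}$.

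Replacing $\mathbf B$ by its Taylor polynomial about $z_{t_0}$ turns the common part of $\mathbf X$ into a matrix of rank at most $J$. The change has norm at most $C\sqrt{sk}\,h^\beta$. The error part of $\mathbf X$ is a submatrix of the matrix of all $u_\tau^A$ with $\tau\in\mathcal T_2$ and $|z_\tau-z_{t_0}|\le Ch$. That set of dates is nonrandom for each $t_0$, so (A.4) bounds its norm by $C\sqrt{sk}\,\omega$.

The $(J+1)$-th singular value of $\mathbf X$, which equals $\|(\mathbf I-\mathbf P_{A,t_0})\mathbf X\|$, is therefore at most $C\sqrt{sk}\,\omega$. Multiplying by $a^*$ and using (A.8) proves (b). ∎

Define the infeasible proxy $\phi_t^\circ=(Q_A(u_t))_{\mathbf A\in\mathcal A}$. It does not involve $F_t$. The next lemma shows that the refined proxy agrees with it to second order.

**Lemma 4.** *Condition on the random draw and the shocks in $\mathcal T_1\cup\mathcal T_2$, and suppose $\mathcal E$ holds. For each $t\in\mathcal T_3$, with probability at least $1-(NT)^{-2}$,*
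$$|\hat\phi_t-\phi_t^\circ|\le C(1+\|F_t\|^2)\,\omega^2\quad\text{and}\quad|\phi_t^\circ-\phi(z_t)|\le C\omega .$$

*Proof.* The second bound is (A.3). For the first, condition also on $F_t$. For each probe $\mathbf A$ and each of its projections $\mathbf P$, let $\zeta_P=(\mathbf I-\mathbf P)\chi_t^A$. The projections have rank at most $J$, so (A.2) gives, for all $\mathbf A$ and $\mathbf P$ at once,
$$|u_t'\zeta_P|+|u_t'\mathbf A\zeta_P|\le C\sqrt\ell\,\|\zeta_P\|,\qquad\|\mathbf Pu_t\|+\|\mathbf P\mathbf Au_t\|\le C\sqrt\ell .$$
We have
$$\|(\mathbf I-\mathbf P)X_t^A\|^2=\|u_t^A\|^2+\|\zeta_P\|^2+2u_t'\zeta_P-\|\mathbf Pu_t\|^2 .$$
Comparing the selected projection with the one in Lemma 3(b) shows that the selected one satisfies $\|\zeta_P\|\le C(1+\|F_t\|)\sqrt s\,\omega$. For this projection, $\hat u_{t,A}=u_t^A+\zeta_P-\mathbf Pu_t$, so
$$s_0|Q_A(\hat u_{t,A})-Q_A(u_t)|\le2|u_t'\mathbf A\zeta_P|+2\|\mathbf P\mathbf Au_t\|\|\mathbf Pu_t\|+\|\zeta_P-\mathbf Pu_t\|^2 .$$
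The right side is at most $C(\|\zeta_P\|^2+\ell)$, and $\ell\le s\omega^2$. ∎

With high probability, $\max_t\|F_t\|^2\le C\log T$. Since $\omega\log T\to0$, it follows that with high probability $\mathcal E$ holds together with
$$\max_{t\in\mathcal T_3}|\hat\phi_t-\phi(z_t)|\le C\omega . \tag{A.9}$$

**Lemma 5.** *Suppose that $\mathcal E$ and (A.9) hold. For every fixed $\kappa'$ there is a constant $C$ such that, for all $t\in\mathcal T_3$ and $f\in\mathcal H(\beta,\kappa')$,*
$$\Big|\sum_\tau w_{t\tau}f(z_\tau)-f(z_t)\Big|\le C\omega .$$

*Proof.* Fix $t$. Let $t_0$ be as in Step 4, and put
$$\Delta_\tau=\hat\phi_\tau-\hat\phi_t,\qquad y_\tau=(\hat\phi_\tau-\tilde\phi_{t_0})/(M_4h).$$
Lemma 3 gives $|\tilde\phi_{t_0}-\hat\phi_t|\le Ch$. For large $M_4$ we thus have $|y_\tau|\le1/2$ whenever $|z_\tau-z_t|\le h$. Call $\tau$ active if $|y_\tau|<1$. By (A.6), active dates satisfy $|z_\tau-z_t|\le Ch$, so there are at most $Ck$ of them. All weights of the form (2.1) therefore have bounded $\ell_1$ norm.

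*A local chart.* Let $\mathbf D$ be the Jacobian of $\phi$ at $z_t$. By (A.6) and continuity of the derivative, $|\mathbf Dv|\ge c|v|$ for all $v$. By the Hahn–Banach theorem, $\mathbf D$ has a left inverse $\boldsymbol\Lambda$ whose rows have $\ell_1$ norm at most $1/c$. The map $\psi(z)=\boldsymbol\Lambda\{\phi(z)-\phi(z_t)\}$ has coordinates in $\mathcal H(\gamma,C)$, vanishes at $z_t$, and has identity Jacobian there.

The Taylor expansion of a monomial in $\psi$ of degree at most $p$ begins with the same monomial in $z-z_t$. We can therefore cancel the Taylor terms of $f$ of degrees $0,1,\dots,p$ in turn, by subtracting bounded multiples of such monomials. This gives a polynomial $P_f$ of degree at most $p$, with bounded coefficients, such that
$$P_f(0)=f(z_t),\qquad|f(z)-P_f(\psi(z))|\le C|z-z_t|^\beta .$$
By (A.9), for active $\tau$,
$$f(z_\tau)=P_f(\boldsymbol\Lambda\Delta_\tau)+O(\omega). \tag{A.10}$$
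The coefficients of $P_f(\boldsymbol\Lambda\,\cdot)$ in the basis $\mathcal M$ have bounded $\ell_1$ norm. It thus suffices to show that the minimum of (2.2) is $O(\omega)$.

*Well-balanced weights exist.* Put $x_\tau=\boldsymbol\Lambda\Delta_\tau/h$ and
$$\mathbf H=\frac1k\sum_\tau(1-|y_\tau|)_+\,\pi(x_\tau)\pi(x_\tau)' .$$
If $p=0$, then $\mathbf H\ge c$ by Assumption 3. If $p\ge1$, then $\beta>1$ and $\omega/h\to0$. In that case $x_\tau=(z_\tau-z_t)/h+o(1)$ uniformly over active dates, and (A.5) gives $\mathbf H\succeq c\mathbf I$. Define
$$w_\tau^*=k^{-1}(1-|y_\tau|)_+\,\pi(x_\tau)'\mathbf H^{-1}e_1 .$$
Since $x_\tau=M_4\boldsymbol\Lambda y_\tau+\boldsymbol\Lambda(\tilde\phi_{t_0}-\hat\phi_t)/h$, these weights have the form (2.1) for large $M_5$.

They satisfy $\sum w_\tau^*P(x_\tau)=P(0)$ for every polynomial $P$ of degree at most $p$. By (A.10), the conclusion of the lemma holds for $w^*$. Apply it to $f(z)=\mu(\phi(z)-\phi(z_t))$, which lies in $\mathcal H(\beta,C)$ and satisfies $f(z_\tau)=\mu(\Delta_\tau)+O(\omega)$. This shows that the imbalance of $w^*$ is $O(\omega)$. ∎

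The last lemma controls the dependence between a date's proxy and its own observation.

**Lemma 6.** *Condition as in Lemma 4. Let $\tau\in\mathcal T_3$, and let $\xi_\tau$ be any entry of $X_\tau X_\tau'-\boldsymbol\Sigma_X(z_\tau)$. For every $g=g_{t_0,\mu}$, we have $|\mathsf E[g(\hat\phi_\tau)\xi_\tau]|\le C\omega$.*

*Proof.* The function $g$ is bounded by one and is Lipschitz in $|\cdot|$ with constant $C/h$. By Lemma 4 and the Cauchy–Schwarz inequality, replacing $\hat\phi_\tau$ by $\phi_\tau^\circ$ changes the expectation by at most $C\omega^2/h+C/(NT)\le C\omega$.

Drop the subscript $\tau$, and let $\xi$ be the $(i,j)$ entry. As $F$ and $u$ are independent, $\mathsf E[g(\phi^\circ)\xi]=\mathrm{Cov}(G,Y)$, where $G=g(\phi^\circ)$ and $Y=u_iu_j$. Let a superscript $(l)$ indicate that $\varepsilon_l$ has been replaced by an independent copy. The $l$-th Doob martingale difference of $G$ is $\mathsf E[G-G^{(l)}\mid\varepsilon_1,\dots,\varepsilon_l]$, and likewise for $Y$. Hence
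$$|\mathrm{Cov}(G,Y)|\le\sum_l\|G-G^{(l)}\|_{L^2}\,\|Y-Y^{(l)}\|_{L^2}.$$
Write $u^{(l)}=u+\vartheta\,\boldsymbol\Gamma e_l$, where $\vartheta$ is sub-Gaussian. Then
$$s_0|Q_A(u^{(l)})-Q_A(u)|\le2|\vartheta|\,|e_l'\boldsymbol\Gamma'\mathbf Au|+\kappa\vartheta^2 .$$
The maximum of the right side over at most $(NT)^C$ probes has $L^2$ norm at most $C\sqrt\ell$. Therefore
$$\|G-G^{(l)}\|_{L^2}\le C\sqrt\ell/(sh)\le C\omega,\qquad\|Y-Y^{(l)}\|_{L^2}\le C(|\Gamma_{il}|+|\Gamma_{jl}|).$$
This proves the lemma when the rows of $\boldsymbol\Gamma$ have bounded $\ell_1$ norm. If $\varepsilon$ is Gaussian, first rotate it so that rows $i$ and $j$ of $\boldsymbol\Gamma$ are supported on two columns. ∎

### Appendix A.3: Proofs of the main theorems

**Proof of Theorem 1.** It suffices to treat $t\in\mathcal T_3$. Condition as in Lemma 4. Each $\hat\phi_\tau$ is then a fixed function of $X_\tau$, so the variables $g_{t_0,\mu}(\hat\phi_\tau)\xi_\tau$ are independent and uniformly sub-exponential.

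Under (A.9), these variables vanish outside the nonrandom set $\{\tau\in\mathcal T_3:|z_\tau-z_{t_0}|\le Ch\}$, which has at most $Ck$ elements. Apply Lemma 6 and Bernstein's inequality to the sum over that set. With high probability, for all $t_0$, all $\mu$ and all entries,
$$\Big|\frac1k\sum_{\tau\in\mathcal T_3}g_{t_0,\mu}(\hat\phi_\tau)\xi_\tau\Big|\le C\big(\omega+\sqrt{\ell/k}+\ell/k\big)\le C\omega .$$
Since $\|\theta\|_1\le M_5$, this gives $|\sum_\tau w_{t\tau}\xi_\tau|\le C\omega$, however $t_0$ and $\theta$ depend on the data.

Lemma 5, applied to the entries of $\boldsymbol\Sigma_X(\cdot)$, now yields
$$\max_{t\in\mathcal T_3}\|\bar{\boldsymbol\Sigma}_t-\boldsymbol\Sigma_X(z_t)\|_{\max}\le C\omega .$$
As $N^{-1/2}\le\omega$, Lemma 1 with $M_6$ large completes the proof. ∎

**Proof of Theorem 2.** We use Fano's inequality in the following form. If $n\ge16$ laws are each within Kullback–Leibler divergence $(\log n)/4$ of a common law, then every test between them errs with probability at least $1/2$ under one of them. For centred Gaussian laws with eigenvalues in $[1,4]$, the divergence is at most $C$ times the squared Frobenius distance between the covariance matrices. We reveal the factors to the statistician, which can only reduce the risk.

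*The base model.* Let the columns of $\mathbf B$ be the indicators of $K$ groups of nearly equal size. Put $s'=\max(s,2d+1)$. For $a=1,\dots,d$, let $\mathbf D_a$ be the adjacency matrix that links $i$ to $i+a$ modulo $s'$ among the first $s'$ series. Define
$$\boldsymbol\Sigma_u(z)=2\mathbf I+\frac1{2d}\sum_{a=1}^dz^{(a)}\mathbf D_a ,$$
where $z^{(a)}$ is the $a$-th coordinate of $z$. The eigenvalues lie in $[1,3]$, and Assumption 4 holds when $\kappa\ge2d$. In each third of the sample, let the states cycle through a regular grid of mesh of order $T^{-1/d}$. For large $\kappa$, Assumption 3 holds, and continues to hold if one state is moved.

*Unknown states.* For each $t$, form an alternative by moving the first coordinate of $z_t$, within $\mathcal Z$, by $\eta=c_1\min\{1,\sqrt{\log T/s}\}$. Its divergence from the base model is at most $Cs'\eta^2$, which is below $(\log T)/4$ for small $c_1$. Any two of these $T$ alternatives differ by $\eta/(2d)$ in some entry at some date.

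*Unknown functions.* Keep the base path, which may be revealed. Let $r=\omega_0^{1/\beta}$ and choose $\lfloor1/r\rfloor^d$ nonoverlapping cubes of side $r$ in $\mathcal Z$. For each cube and each $i\le N$, add to $\sigma_{u,ii}$ a smooth bump that is supported on the cube and attains its maximum $c_1\omega_0$ throughout the middle half. For small $c_1$, all assumptions remain valid.

The logarithm of the number of alternatives is at least $c\ell$. Each has divergence at most $Cc_1^2\omega_0^2Tr^d=Cc_1^2\ell$ from the base model. By Assumption 3, any two differ by $c_1\omega_0$ in some entry at some date.

Applying Fano's inequality to each family proves the claims for the losses in (3.1) and (3.2).

*The precision matrix.* Let $\boldsymbol\Sigma_1,\boldsymbol\Sigma_2$ be the covariance matrices of $X_t$ under two alternatives, and put $\boldsymbol\Delta=\boldsymbol\Sigma_1-\boldsymbol\Sigma_2$. Let $\boldsymbol\Pi$ project onto the orthogonal complement of the columns of $\mathbf B$. Then $\|e_i-\boldsymbol\Pi e_i\|\le C/\sqrt N$. Also $\|\boldsymbol\Delta\|\le(2d+1)\|\boldsymbol\Delta\|_{\max}$, and $\|\boldsymbol\Pi\boldsymbol\Sigma_1\|,\|\boldsymbol\Pi\boldsymbol\Sigma_2\|\le4$. For large $N$,
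$$\tfrac12\|\boldsymbol\Delta\|_{\max}\le\|\boldsymbol\Pi\boldsymbol\Delta\boldsymbol\Pi\|=\|\boldsymbol\Pi\boldsymbol\Sigma_1(\boldsymbol\Sigma_2^{-1}-\boldsymbol\Sigma_1^{-1})\boldsymbol\Sigma_2\boldsymbol\Pi\|\le16\,\|\boldsymbol\Sigma_1^{-1}-\boldsymbol\Sigma_2^{-1}\| .$$
The alternatives are therefore separated to the same order in the loss of (3.3). ∎

**Proof of Theorem 3.** Given a state path that satisfies Assumption 3, the event $\mathcal E$ and (A.9) hold with high probability. Omitting one date does not affect the proof of Lemma 5. Hence $\sum_\tau w_{T\tau}\boldsymbol\Sigma_+(z_\tau)$ is within $C\omega$ of $\boldsymbol\Sigma_+(z_T)$ entrywise, with probability approaching one.

For the stochastic term we do not condition on the path. Let $\mathcal F_\tau$ be generated by the random draw and by the states and shocks up to date $\tau$. Let $\xi_{\tau+1}^+$ be an entry of $X_{\tau+1}X_{\tau+1}'-\boldsymbol\Sigma_+(z_\tau)$. Given $\mathcal F_\tau$, it is centred and uniformly sub-exponential.

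The family $\{g_{t_0,\mu}\}$ is determined before $\mathcal T_3$ begins, and $g_{t_0,\mu}(\hat\phi_\tau)$ is $\mathcal F_\tau$-measurable. Keep the first $Ck$ nonzero coefficients $g_{t_0,\mu}(\hat\phi_\tau)$ and set the rest to zero. For large $C$, this changes nothing on the event just described.

The resulting martingale sum $V=\sum_\tau g_{t_0,\mu}(\hat\phi_\tau)\xi^+_{\tau+1}$ satisfies $\mathsf Ee^{xV}\le e^{Cx^2k}$ for $|x|\le c$. Take $x=\pm\sqrt{\ell/k}$ and use a union bound. With high probability, $|V|\le C\sqrt{k\ell}\le Ck\omega$ for all $t_0$, $\mu$ and entries. The bound $\|\theta\|_1\le M_5$ completes the proof. ∎

**Proof of Theorem 4.** We maximise the likelihood over a finite set, in the manner of Barron and Cover (1991).

Partition $\mathcal Z$ into cubes of side $1/\lceil\omega_0^{-1/\beta}\rceil$. On each cube, take the Taylor polynomial of degree $p$ of every entry of $\mathbf B$ and $\boldsymbol\Sigma_u$, in coordinates rescaled to the unit cube. Round its coefficients towards zero to multiples of $C_1\omega_0$, and call the resulting list the code of $(\mathbf B,\boldsymbol\Sigma_u)$. Two pairs with the same code differ by at most $C\omega_0$ in every entry, uniformly in $z$.

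For large $C_1$, an entry whose rounded polynomial is nonzero exceeds $\omega_0$ in absolute value at one of $(p+1)^d$ fixed grid points of the cube. By sparsity, each row of $\boldsymbol\Sigma_u$ has at most $Cm_N\omega_0^{-q}$ such entries per cube. The logarithm of the number of codes is therefore at most
$$CNm_N\omega_0^{-q-d/\beta}\ell=CNTm_N\omega_0^{2-q}.$$
For each code that occurs, fix one representative satisfying Assumption 1.

A candidate consists of a representative, $T$ states, and $T$ factor values. The states and factor values are taken from grids of mesh $\omega_0$ in $\mathcal Z$ and $[-T,T]^K$. Each candidate specifies a Gaussian law $\mathsf Q$ for the sample, and the set $\mathcal Q$ of candidates satisfies
$$\log\#\mathcal Q\le C(NTm_N\omega_0^{2-q}+T\log T).$$
Let $\check{\mathsf Q}$ maximise the likelihood, and let $\check{\boldsymbol\Sigma}_{u,t}$ be its covariance matrices.

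Condition on the factors, and let $\mathsf P$ be the true conditional law. We may assume $\max_t|F_t|\le T$, because the loss is bounded and the complement has probability $O(1/T)$. Take the candidate $\mathsf Q^*$ with the true code and the nearest grid values. At each date its covariance error $\boldsymbol\Delta$ satisfies
$$\sum_j\Delta_{ij}^2\le(C\omega_0)^{2-q}\sum_j|\Delta_{ij}|^q\le Cm_N\omega_0^{2-q}.$$
Consequently
$$\mathrm{KL}(\mathsf P,\mathsf Q^*)\le CN\sum_t\big\{m_N\omega_0^{2-q}+(1+\|F_t\|^2)\omega_0^2\big\}.$$

Let $D(\mathsf Q)=-\log\mathsf E(d\mathsf Q/d\mathsf P)^{1/2}$. Bounding the selected candidate by the sum over all candidates gives
$$\mathsf E\big[e^{D(\check{\mathsf Q})}(d\check{\mathsf Q}/d\mathsf P)^{1/2}\big]\le\#\mathcal Q .$$
By Jensen's inequality and the definition of $\check{\mathsf Q}$,
$$\mathsf ED(\check{\mathsf Q})\le\log\#\mathcal Q+\tfrac12\mathrm{KL}(\mathsf P,\mathsf Q^*).$$
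Let $\lambda_{ti}\in[\kappa^{-2},\kappa^2]$ be the eigenvalues of $\boldsymbol\Sigma_u^{-1}(z_t)\check{\boldsymbol\Sigma}_{u,t}$. The formula for the affinity of Gaussian laws gives
$$D(\check{\mathsf Q})\ge\frac12\sum_{t,i}\log\frac{1+\lambda_{ti}}{2\sqrt{\lambda_{ti}}}\ge c\sum_t\|\check{\boldsymbol\Sigma}_{u,t}-\boldsymbol\Sigma_u(z_t)\|_F^2 .$$
Average over the factors and divide by $NT$. ∎

## References

Arora, S., Karger, D. and Karpinski, M. (1999). Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences* **58**, 193–210.

Barigozzi, M. and Hallin, M. (2016). Generalized dynamic factor models and volatilities: recovering the market volatility shocks. *Econometrics Journal* **19**, C33–C60.

Barron, A. and Cover, T. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory* **37**, 1034–1054.

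Bickel, P. and Levina, E. (2008). Covariance regularization by thresholding. *Annals of Statistics* **36**, 2577–2604.

Bickel, P. and Li, B. (2007). Local polynomial regression on unknown manifolds. *IMS Lecture Notes–Monograph Series* **54**, 177–186.

Bonhomme, S., Lamadon, T. and Manresa, E. (2022). Discretizing unobserved heterogeneity. *Econometrica* **90**, 625–643.

Bosq, D. (1998). *Nonparametric Statistics for Stochastic Processes* (2nd edition). Springer.

Chen, J., Li, D. and Linton, O. (2019). A new semiparametric estimation approach for large dynamic covariance matrices with multiple conditioning variables. *Journal of Econometrics* **212**, 155–176.

Chen, Z. and Leng, C. (2016). Dynamic covariance models. *Journal of the American Statistical Association* **111**, 1196–1207.

Connor, G., Korajczyk, R. and Linton, O. (2006). The common and specific components of dynamic volatility. *Journal of Econometrics* **132**, 231–255.

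Elhamifar, E. and Vidal, R. (2013). Sparse subspace clustering: algorithm, theory, and applications. *IEEE Transactions on Pattern Analysis and Machine Intelligence* **35**, 2765–2781.

Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. *Journal of the Royal Statistical Society, Series B* **75**, 603–680.

Fan, J., Wang, W. and Zhong, Y. (2018). An $\ell_\infty$ eigenvector perturbation bound and its application to robust covariance estimation. *Journal of Machine Learning Research* **18**(207), 1–42.

Feng, Y. (2023). Optimal estimation of large-dimensional nonlinear factor models. arXiv:2311.07243, revised 2026.

Gagliardini, P. and Gouriéroux, C. (2014). Efficiency in large dynamic panel models with common factors. *Econometric Theory* **30**, 961–1020.

Gao, C., Lu, Y. and Zhou, H. (2015). Rate-optimal graphon estimation. *Annals of Statistics* **43**, 2624–2652.

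Guo, S., Box, J. and Zhang, W. (2017). A dynamic structure for high-dimensional covariance matrices and its application in portfolio allocation. *Journal of the American Statistical Association* **112**, 235–253.

Herskovic, B., Kelly, B., Lustig, H. and Van Nieuwerburgh, S. (2016). The common factor in idiosyncratic volatility: quantitative asset pricing implications. *Journal of Financial Economics* **119**, 249–283.

Mammen, E., Rothe, C. and Schienle, M. (2012). Nonparametric regression with nonparametrically generated covariates. *Annals of Statistics* **40**, 1132–1170.

Pelger, M. and Xiong, R. (2022). State-varying factor models of large dimensions. *Journal of Business and Economic Statistics* **40**, 1315–1333.

Rothman, A., Levina, E. and Zhu, J. (2009). Generalized thresholding of large covariance matrices. *Journal of the American Statistical Association* **104**, 177–186.

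Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, H., Peng, B., Li, D. and Leng, C. (2021). Nonparametric estimation of large covariance matrices with conditional sparsity. *Journal of Econometrics* **223**, 53–72.

Wedin, P.-Å. (1973). Perturbation theory for pseudo-inverses. *BIT* **13**, 217–232.

Zhang, Y., Levina, E. and Zhu, J. (2017). Estimating network edge probabilities by neighbourhood smoothing. *Biometrika* **104**, 771–783.

Zubizarreta, J. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *Journal of the American Statistical Association* **110**, 910–922.
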